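\documentclass{article}
\usepackage{indentfirst}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}
\title{\textbf{A short proof and a correction of Meng's error bounds for the fast multipole method in 2-D}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper treats Meng's theorem on the four truncation errors of the fast multipole method (FMM) for the 2-D Helmholtz single-layer potential. The theorem assumes separated sources and targets, and a truncation number that exceeds the wave number times the distances involved. We give a short proof based on the geometric series, the binomial series and the Cauchy--Schwarz inequality. The first three bounds are obtained in full, with a better rate for the multipole-to-local translation. The fourth bound, for the local-to-local translation, is false as stated. We prove it under the extra inequality assumed in Meng's argument, and also whenever the source radius is at most $(\sqrt2-1)/2$ times the distance between the expansion centers. This threshold is sharp. With one added term, the fourth bound holds under the original hypotheses.
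\end{abstract}

\section{Introduction}
The fast multipole method (FMM) \cite{GR,Ro} evaluates a potential through a chain of truncated expansions. For scattering problems in 2-D, errors arise in the multipole expansion and in the multipole-to-multipole (M2M), multipole-to-local (M2L) and local-to-local (L2L) translations. Each is due to a truncation of Graf's addition theorem.

Labreuche \cite{La} proved a convergence theorem for the method, and Amini and Profit \cite{AP} analyzed its truncation errors. Meng \cite[Theorem 3]{Me} stated bounds with explicit constants for all four errors. Xia, Wang, Liu and Wang \cite{XW} recently refined the expansion bound, and they take the translation bounds from \cite{Me}. We know of no other proof of the translation bounds.

The argument in \cite{Me} compares Bessel functions with their small-argument forms, and we keep this idea. It then estimates the remainder of Graf's series for a Hankel function of arbitrary order. This uses the inequality of arithmetic and geometric means, an integral comparison, and the asymptotic expansion of the incomplete gamma function with its error term. Finally, these estimates are summed over the multipole index.

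The aim of this paper is to remove that machinery. We sum over the multipole index first. This sum is dominated by a binomial series, whose value only rescales the radius of the expansion. What remains is the geometric series that also bounds the multipole error. The binomial series is the familiar M2L formula for the Laplace equation \cite{GR}; see \cite{WK} for chains of Laplace translations, and \cite{FDW} for related asymptotic estimates in multiple scattering.

The theorem cannot be proved exactly as stated, because its L2L bound is false. The proof of that bound assumes an inequality for the local coefficients \cite[(36)]{Me}, supported there by a plot. The same binomial series gives a valid substitute.

Section 2 defines the errors, and Section 3 contains three short lemmas. In Section 4 we prove the error bounds, give the counterexample, and evaluate the rates in the quadtree.

\section{Errors of the FMM for scattering problems}
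Let $k>0$ be the wave number, let $\Gamma$ be a compact boundary arc of positive length $|\Gamma|$, and let $\varphi$ be continuous on $\Gamma$. Write $H_n=H_n^{(1)}=J_n+\ii Y_n$. The FMM approximates
\[
\int_\Gamma H_0(k|\x-\y|)\varphi(\y)\dd s(\y).
\]
For a vector $\bu$ with polar angle $\theta_{\bu}$, set $\cH_n(\bu)=H_n(|\bu|)e^{\ii n\theta_{\bu}}$ and $\cJ_n(\bu)=J_n(|\bu|)e^{\ii n\theta_{\bu}}$. Graf's addition theorem \cite[\S10.23(ii)]{NIST} states that
\begin{equation}\label{graf}
\cH_m(\bu-\bw)=\sum_{n\in\mathbb Z}\cH_{m+n}(\bu)\overline{\cJ_n(\bw)},\qquad |\bw|<|\bu|,
\end{equation}
and that the same holds with $\cJ$ in place of $\cH$ for all $\bu,\bw$. The parts of these two series with $|n|>p$ are denoted by $R^H_{m,p}(\bu,\bw)$ and $R^J_{m,p}(\bu,\bw)$. Note that $\overline{\cJ_n(-\bw)}=\cJ_{-n}(\bw)$.

The expansion center moves along the chain $\y_{c'}\to\y_c\to\x_c\to\x_{c'}$. For $n,m\in\mathbb Z$, the multipole moments and the local coefficients are
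\[
M_n=\int_\Gamma\overline{\cJ_n(k(\y-\y_c))}\varphi(\y)\dd s(\y),\qquad
L_m=\sum_{|n|\le p}\cH_{n-m}(k(\x_c-\y_c))M_n .
\]
The four errors considered in \cite[Theorem 3]{Me} are
\begin{align*}
E_{ME}&=\sum_{|n|>p}\cH_n(k(\x-\y_c))M_n,\\
E_{MM}&=\sum_{|n|\le p}\cH_n(k(\x-\y_c))\int_\Gamma
\overline{R^J_{n,p}\big(k(\y_{c'}-\y_c),-k(\y-\y_{c'})\big)}\varphi(\y)\dd s(\y),\\
E_{ML}&=\sum_{|n|\le p}R^H_{n,p}\big(k(\x_c-\y_c),-k(\x-\x_c)\big)M_n
=\sum_{|m|>p}\cJ_m(k(\x-\x_c))L_m,\\
E_{LL}&=\sum_{|m|\le p}R^J_{m,p}\big(k(\x_{c'}-\x_c),-k(\x-\x_{c'})\big)L_m .
\end{align*}
The second form of $E_{ML}$ comes from exchanging the two sums. As in that theorem, $E_{ML}$ and $E_{LL}$ are formed with the exact moments $M_n$.

We use the following lengths, where extrema are taken over $\y\in\Gamma$:
\begin{gather*}
a=|\x-\y_c|,\qquad d=|\x_c-\y_c|,\qquad v=|\x-\x_{c'}|,\qquad b=\max|\y-\y_c|,\\
t=\max|\y-\y_{c'}|,\qquad \delta=\min|\x_c-\y|,\qquad \tau=\max|\x_c-\y|.
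\end{gather*}
We assume $a,d,\delta>0$. The parameters of \cite{Me} are then $A=|\Gamma|\max|\varphi|$,
\[
\mu=\frac ba,\quad \eta=\frac ta,\quad \rho=\frac bd,\quad
\gamma=\frac{|\x-\x_c|}{d},\quad \nu=\frac v\delta,\quad \lambda=\gamma e^{3\rho/2},
\]
and the function
\[
C_n(z)=-\frac{\pi}{(n-1)!}\Big(\frac z2\Big)^nY_n(z).
\]

\section{Bounds on Bessel and Hankel sums}
For $n\in\mathbb Z$ and $z\ge0$ we have \cite[\S10.14]{NIST}
\[
|J_n(z)|\le g_n(z):=\frac{(z/2)^{|n|}}{|n|!}.
\]
For $n\ge1$ and $z>0$, put $D_n(z)=n\,g_n(z)|H_n(z)|$, so that
\begin{equation}\label{prod}
|H_n(z)|\,g_n(rz)=D_n(z)\frac{r^n}{n},\qquad r\ge0 .
\end{equation}
Nicholson's formula \cite[\S13.73]{Wa} reads
\[
|H_n(z)|^2=\frac8{\pi^2}\int_0^\infty K_0(2z\sinh u)\cosh(2nu)\dd u .
\]
Since $K_0$ is positive and decreasing, \emph{$|H_n(z)|$ increases with $|n|$ and decreases with $z$}. We use this classical fact without further mention.

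Part (a) of the first lemma is the analogue for $D_n$ of the monotonicity of $C_n$ found in \cite{Me}. Part (b) serves only to express the results through $C_n$. It is a known bound on the Bessel phase (see \cite{FLPS}), and we include its derivation.

\begin{lemma}\label{mono}
Let $n\ge2$.

\textup{(a)} $D_n$ is nondecreasing on $(0,\infty)$, and $D_{n+1}(z)\le D_n(z)$ for $0<z\le n$.

\textup{(b)} $D_n(z)\le\sqrt2\,C_n(z)/\pi$ for $0<z\le n$.
\end{lemma}
\begin{proof}
(a) The recurrence $H_n=\frac{n-1}{z}H_{n-1}-H_{n-1}'$ gives
\[
Q:=\operatorname{Re}\big(H_n\overline{H_{n-1}}\big)
=\frac{n-1}{z}|H_{n-1}|^2-\frac12\big(|H_{n-1}|^2\big)'\ge\frac{n-1}{z}|H_{n-1}|^2 .
\]
From $(z^nH_n)'=z^nH_{n-1}$ we get $(|z^nH_n|^2)'=2z^{2n}Q\ge0$, which is the first claim. If $z\le n$, then $z^2\le4n(n-1)$, and $H_{n+1}=\frac{2n}{z}H_n-H_{n-1}$ yields
\[
|H_{n+1}|^2=\frac{4n^2}{z^2}|H_n|^2-\frac{4n}{z}Q+|H_{n-1}|^2\le\frac{4n^2}{z^2}|H_n|^2 .
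\]
This is the second claim.

(b) Let $\theta$ be the continuous argument of $H_n$ with $\theta(0+)=-\pi/2$. Then $\theta'=2/(\pi z|H_n|^2)$, and $\theta(z)=z-n\pi/2-\pi/4+o(1)$ as $z\to\infty$ \cite[\S10.18]{NIST}. For $z>n$, replacing $\sinh u$ by $u$ in Nicholson's formula gives the classical inequality $|H_n(z)|^2\le2/(\pi\sqrt{z^2-n^2})$ \cite[\S13.74]{Wa}. Thus $\theta'\ge\sqrt{1-n^2/z^2}$ there, and integration gives
\[
\theta(n)\le\theta(z)-\sqrt{z^2-n^2}+n\arccos(n/z)\longrightarrow-\pi/4\qquad(z\to\infty).
\]
Hence $-\pi/2<\theta\le-\pi/4$ on $(0,n]$, and so $|H_n|\le-\sqrt2\,Y_n$ on this interval.
\end{proof}

The next lemma contains the only two Hankel series that we need.

\begin{lemma}\label{sums}
Let $z>0$, $0<r<1$, and let $q\ge\max\{2,z\}$ be an integer. Then
\begin{align}
\sum_{|n|>q}|H_n(z)|\,g_n(rz)&\le\frac{2D_{q+1}(z)\,r^q}{q\ln(1/r)},\label{geo}\\
\sum_{n\in\mathbb Z}|H_{n-m}(z)|\,g_n(rz)&\le\frac{2|H_q(z)|}{(1-r)^q},\qquad |m|\le q.\label{bin}
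\end{align}
\end{lemma}
\begin{proof}
By \eqref{prod} and Lemma \ref{mono}(a), the first sum is at most $2D_{q+1}(z)r^{q+1}/(q(1-r))$. Since $\ln(1/r)\le(1-r)/r$, this proves \eqref{geo}. For $n\ge0$, the inequality $D_{q+n}(z)\le D_q(z)$ gives
\[
|H_{\pm n-m}(z)|\,g_n(rz)\le|H_{q+n}(z)|\,g_n(rz)\le|H_q(z)|\binom{q+n-1}{n}r^n .
\]
Now \eqref{bin} follows from $\sum_{n\ge0}\binom{q+n-1}{n}r^n=(1-r)^{-q}$.
\end{proof}

The last lemma covers both the M2M and the L2L translation.

\begin{lemma}\label{shift}
For every integer $p\ge0$ and all $\bu,\bw\in\mathbb R^2$,
\[
\sum_{|m|\le p}\big|R^J_{m,p}(\bu,\bw)\big|\le\sqrt2\,|\bw|\,g_p(|\bw|).
\]
\end{lemma}
\begin{proof}
The relation $2J_n'=J_{n-1}-J_{n+1}$ gives the classical telescoping identity $(\sum_{n>p}J_n^2)'=J_pJ_{p+1}$. The right side is at most $g_pg_{p+1}=(g_{p+1}^2)'$, so integration from $0$ gives $\sum_{|n|>p}J_n^2\le2g_{p+1}^2$. Since $\sum_{n\in\mathbb Z}J_n^2=1$, the Cauchy--Schwarz inequality shows that $|R^J_{m,p}(\bu,\bw)|\le\sqrt2\,g_{p+1}(|\bw|)$. Finally, $(2p+1)g_{p+1}(z)\le z\,g_p(z)$.
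\end{proof}

\section{Error bounds of the FMM}
\subsection{Error bounds for the single-layer potential}
The L2L bound stated in \cite[Theorem 3]{Me} is
\begin{equation}\label{claimed}
|E_{LL}|\le\frac{c\,A\,C_p(k\tau)\,kv\,\nu^p}{\pi p}
\end{equation}
with $c=8\sqrt2$, and the inequality assumed in its proof is
\begin{equation}\label{assumed}
|L_m|\le2\int_\Gamma\big|H_m(k|\x_c-\y|)\big|\,|\varphi(\y)|\dd s(\y),\qquad |m|\le p .
\end{equation}
We introduce three further parameters:
\[
s=\min\{\rho,\,1-e^{-2/3}\},\qquad \lambda_*=\frac{\gamma\rho}{s(1-s)},\qquad \sigma=\frac{4\rho v}{d}.
\]

\begin{theorem}\label{main}
Suppose that $\mu<1$, $\gamma<e^{-2/3}$, and $p\ge\max\{2,ka,kd,k\tau\}$ is an integer. Then $\lambda_*\le\lambda$, and
\begin{align}
|E_{ME}|&\le\frac{2\sqrt2\,A\,C_{p+1}(ka)\,\mu^p}{-\pi p\ln\mu},\label{ME}\\
|E_{MM}|&\le\frac{2A\,C_p(ka)\,kt\,\eta^p}{\pi p},\label{MM}\\
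|E_{ML}|&\le\frac{12\sqrt2\,A\,C_{p+1}(kd)\,\lambda_*^p}{-\pi p(3\ln\gamma+2)},\label{ML}\\
|E_{LL}|&\le\frac{2A\,kv}{\pi p}\Big(C_p(k\tau)\,\nu^p+2C_p(kd)\,\sigma^p\Big).\label{LL}
\end{align}
If in addition $\rho\le(\sqrt2-1)/2$, or if \eqref{assumed} holds, then \eqref{claimed} holds with $c=6<8\sqrt2$.
\end{theorem}

The condition on $p$ follows from the condition $p\ge\max\{ka+1,kd,k\tau+1\}$ of \cite{Me}. The first three bounds stated there are \eqref{ME}, \eqref{MM} with $4\sqrt2$ in place of $2$, and \eqref{ML} with $\lambda$ in place of $\lambda_*$. Their convergence orders follow because $C_p(z)\to1$ as $p\to\infty$ for fixed $z$ \cite[\S10.19(i)]{NIST}. If $\gamma=0$, then $E_{ML}=0$ and the right side of \eqref{ML} is read as $0$.

\begin{proof}
We absorb $k$ into the distances and so take $k=1$. The density enters only through $\int_\Gamma|\varphi|\dd s\le A$. In particular,
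\[
|M_n|\le A\,g_n(b),\qquad b=\mu a=\rho d .
\]
Each bound is proved in terms of $D_p$ or $D_{p+1}$, and Lemma \ref{mono}(b) then gives the stated form.

(1) By \eqref{geo}, $|E_{ME}|\le2AD_{p+1}(a)\mu^p/(p\ln(1/\mu))$.

(2) By Lemma \ref{shift} and \eqref{prod},
\[
|E_{MM}|\le\sqrt2\,A\,t\,g_p(t)|H_p(a)|=\sqrt2\,A\,t\,D_p(a)\eta^p/p .
\]

(3) For $|n|\le p$ we have $|M_n|\le A(\rho/s)^pg_n(sd)$, which is Rankin's device for a truncated sum. Hence \eqref{bin}, with $q=|m|$, gives
\[
|L_m|\le2A(\rho/s)^p\,|H_m(d)|\,(1-s)^{-|m|},\qquad |m|>p .
\]
Put $r=\gamma/(1-s)\le\gamma e^{2/3}<1$. By \eqref{geo},
\[
|E_{ML}|\le2A\Big(\frac\rho s\Big)^p\sum_{|m|>p}|H_m(d)|\,g_m(rd)
\le\frac{4AD_{p+1}(d)\lambda_*^p}{p\ln(1/r)}
\le\frac{12AD_{p+1}(d)\lambda_*^p}{-p(3\ln\gamma+2)} .
\]
We check that $\lambda_*\le\lambda$. If $s=\rho$, then $\rho<1/2$ and $1/(1-\rho)\le e^{\rho+\rho^2}\le e^{3\rho/2}$. Otherwise $s(1-s)=0.2498\ldots>2/(3e)$, so $\rho/(s(1-s))\le e\cdot3\rho/2\le e^{3\rho/2}$.

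(4) Let $|m|\le p$. If $\rho\ge1/2$, the inequality $|M_n|\le A(2\rho)^pg_n(d/2)$ holds for $|n|\le p$, that is, for the terms of $L_m$. If $\rho<1/2$, it holds for $|n|>p$, and \eqref{graf} gives
\begin{equation}\label{split}
L_m=\int_\Gamma\cH_{-m}(\x_c-\y)\varphi(\y)\dd s(\y)-\sum_{|n|>p}\cH_{n-m}(\x_c-\y_c)M_n .
\end{equation}
In both cases \eqref{bin}, with $r=1/2$ and $q=p$, yields
\begin{equation}\label{coef}
|L_m|\le A|H_p(\delta)|+2A(4\rho)^p|H_p(d)| .
\end{equation}
By Lemma \ref{shift}, $|E_{LL}|\le\sqrt2\,v\,g_p(v)\max_{|m|\le p}|L_m|$. Now \eqref{LL} follows from \eqref{prod} and $D_p(\delta)\le D_p(\tau)$.

The same step gives \eqref{claimed} with $c=6$ whenever $|L_m|\le3A|H_p(\delta)|$ for $|m|\le p$. This is clear under \eqref{assumed}. If $\rho\le(\sqrt2-1)/2$, that is, $4\rho(1+\rho)\le1$, it follows from \eqref{coef}. Indeed, Lemma \ref{mono}(a) and $\delta\le(1+\rho)d$ give
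\[
|H_p(d)|\le(1+\rho)^p|H_p((1+\rho)d)|\le(1+\rho)^p|H_p(\delta)| .\qedhere
\]
\end{proof}

If $L_m$ is replaced by the exact local coefficient, which is the integral in \eqref{split}, the second term of \eqref{coef} is absent. Then \eqref{claimed} holds with $c=2$ for every $\rho$. Thus the L2L bound quoted in \cite[Theorem 3.3]{XW} is valid when read with exact local coefficients.

\subsection{Sharpness of the L2L bound}
We now show that the correction is necessary. This subsection is not used in the proof of Theorem \ref{main}. Identify $\mathbb R^2$ with $\mathbb C$, and take $k=1$ and
\[
\y_c=0,\qquad \x_c=8,\qquad \x_{c'}=9+\ii,\qquad \x=\x_{c'}-ve^{-\ii\beta},\qquad \y_0=8\rho e^{\ii\beta},
\]
where $0<v\le\sqrt2$, $\pi/2\le\beta\le\pi$ and $0<\rho<1/2$. For a unit point source at $\y_0$ we have $M_n=J_n(8\rho)e^{-\ii n\beta}$, $\mu<1$, $\gamma\le\sqrt2/4<e^{-2/3}$, and
\[
\sigma/\nu=4\rho\,|1-\rho e^{\ii\beta}| .
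\]
We write $f\asymp h$ if $f/h$ lies between two positive constants for all large $p$.

\begin{theorem}\label{counter}
If $\sigma>\nu$ in this configuration, the point source gives $|E_{LL}|\asymp p^{-5/2}\sigma^p$. Consequently, for each $\rho$ with $(\sqrt2-1)/2<\rho<1/2$ and each $c>0$, there are data with $\varphi\equiv1$ that satisfy the hypotheses of \cite[Theorem 3]{Me} and violate \eqref{claimed}.
\end{theorem}
\begin{proof}
For fixed $z>0$ and $n\to+\infty$ we have \cite[\S10.19(i)]{NIST}
\[
J_n(z)\sim g_n(z),\qquad H_n(z)\sim\frac{-\ii}{\pi n\,g_n(z)} .
\]
Put $U=(4\rho)^p|H_p(8)|$ and $f_n=H_{n+p}(8)J_n(8\rho)$. As $p\to\infty$,
\[
|f_{p+1}|\sim\binom{2p}{p+1}\rho^{p+1}|H_p(8)|\asymp\frac U{\sqrt p},\qquad
\frac{f_{n+1}}{f_n}=\rho\,\frac{n+p}{n+1}\,(1+o(1)),
\]
the latter uniformly in $n>p$. For large $p$ these ratios are bounded in modulus by a constant less than $1$, and they tend to $2\rho$ when $n-p$ is fixed.

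Apply \eqref{split} with $m=-p$. Its first term is $\mathcal O((\nu/\sigma)^pU)$, and the terms with $n<-p$ contribute $\mathcal O(1)$ by \eqref{geo}. Both are $o(|f_{p+1}|)$. Dominated convergence for the terms with $n>p$ gives
\[
L_{-p}\sim-\frac{f_{p+1}e^{-\ii(p+1)\beta}}{1-2\rho e^{-\ii\beta}},\qquad
(-1)^pL_p\sim-\frac{f_{p+1}e^{\ii(p+1)\beta}}{1-2\rho e^{\ii\beta}} .
\]
The second formula holds because the substitution $n\to-n$ turns $(-1)^pL_p$ into $L_{-p}$ with $-\beta$ in place of $\beta$. For $|m|<p$, the proof of \eqref{coef} with $q=p-1$ gives $L_m=\mathcal O(U/p)$.

Now write
\[
E_{LL}=\sum_{|m|\le p}\sum_{|n|>p}L_m\,\cJ_{m-n}(1+\ii)\,\cJ_n(-ve^{-\ii\beta}).
\]
The two terms $(m,n)=\pm(p,p+1)$ add up to
\[
-2f_{p+1}J_1(\sqrt2)J_{p+1}(v)\left(\operatorname{Re}\frac{e^{\ii\pi/4}}{1-2\rho e^{-\ii\beta}}+o(1)\right).
\]
Here $J_1(\sqrt2)>0$, and the real part is positive because $\cos(\pi/4)-2\rho\cos(\beta+\pi/4)>0$. Every other term has $|m|<p$, or $|n|\ge p+2$, or $|m-n|=2p+1$. Since $\sum_l|J_l(\sqrt2)|<\infty$, each of these three groups contributes $\mathcal O(Ug_{p+1}(v)/p)$. Therefore
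\[
|E_{LL}|\asymp Ug_{p+1}(v)/\sqrt p\asymp p^{-5/2}\sigma^p .
\]

For the last claim take $\beta=\pi$, so that $\sigma/\nu=4\rho(1+\rho)>1$. Fix $p\ge13$ so large that the point source violates \eqref{claimed} with $A=1$. This $p$ meets the condition of \cite{Me}, since $a,d,\tau<12$. Let $\varphi\equiv1$, and let $\Gamma$ be an arc of the circle $|\y|=8\rho$ that shrinks to $\y_0$. Then $E_{LL}/A$, $\nu$ and $\tau$ tend to their values for the point source. Hence \eqref{claimed} fails when the arc is short enough.
\end{proof}

\subsection{Convergence rates in the tree structure}
We use the two quadtree geometries of \cite[Section 4.2]{Me}. For boxes on the same level, $\gamma,\rho\le\sqrt2/4$ and $v/d\le\sqrt2/8$. For a source box that is one level coarser, $\gamma\le1/\sqrt{13}$, $\rho\le2/\sqrt{13}$ and $v/d\le1/(2\sqrt{13})$. Table 1 places the new rates beside those of \cite{Me}.

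\begin{center}
Table 1. Worst-case values of the parameters, rounded.\\[1ex]
\begin{tabular}{|l|c|c|c|c|c|}\hline
source box & $\mu$ & $\lambda$ & $\lambda_*$ & $\nu$ & $\sigma$\\\hline
same level & $0.4714$ & $0.6009$ & $0.5469$ & $0.2357$ & $0.2500$\\\hline
one level coarser & $0.7071$ & $0.6374$ & $0.6158$ & $0.2357$ & $0.3077$\\\hline
\end{tabular}
\end{center}

In the first row, $\lambda_*=\sqrt2/(4-\sqrt2)$ is the standard M2L rate for the Laplace equation; see \cite{WK}. The rate $\sigma=1/4$ is attained. To see this, take $\rho=\sqrt2/4$, $\beta=3\pi/4$ and $v=\sqrt2$ in Theorem \ref{counter}. Then $\y_0=-2+2\ii$ and $\x=10+2\ii$ are corners of two boxes of side $4$ centered at $\y_c$ and $\x_c$. In both rows $\sigma<\mu$, so the correction does not affect the largest of the worst-case rates.

\section{Conclusion and discussion}
This paper derives the FMM error bounds for the single-layer potential from two Hankel sums and one Bessel sum. Summing over the multipole index first makes a separate estimate of $R^H_{m,p}$ unnecessary, and with it the incomplete gamma function. Under the hypotheses of \cite[Theorem 3]{Me}, this proves the bounds on $E_{ME}$, $E_{MM}$ and $E_{ML}$ in full and improves the last two.

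The bound on $E_{LL}$ needs a correction because, at a fixed truncation number $p$, the M2L coefficients of order $\pm p$ can be exponentially larger than the exact ones. The stated bound holds for $\rho\le(\sqrt2-1)/2$ and can fail immediately beyond this value. Estimate \eqref{LL} replaces it with no restriction on $\rho$.

\end{document}
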